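# On the Cost of Expressing Regular Constraints in a Theory of Strings without Union and Star

Claude

*Autonomous unpublished manuscript*

## Abstract

Input filters are often regular languages. The theory of strings of Jha, Seshia and Limaye has concatenation, extraction, equality, containment and negation, but neither union nor star. On strings of length at most $L$ it can still express every regular constraint, and we determine how large the formula must be. We allow auxiliary string variables and shared index variables, over an alphabet with at least two letters.

For every fixed regular language, the minimum number of symbols is either $\Theta(L^{d/(d+1)})$ for an integer $d\ge0$, or $\Theta(L/\log L)$. All these rates occur, and the rate can be computed from an automaton. The lower bounds are unconditional. They hold even with auxiliary strings of any length and arbitrary arithmetic on lengths and indices.

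## 1 Introduction

A program that receives a string from the network usually checks its format first. It may test that quotation marks come in pairs, or that each line of a table has the right number of fields. An analysis of the program has to pass these tests to a constraint solver, in the language that the solver accepts.

Jha, Seshia and Limaye [6] proposed such a language, based on common string library functions, and studied the NP-completeness of its fragments. They point out that it lacks the union and star of the solver HAMPI [8], and conclude that the two languages are incomparable. However, their strings have bounded length, so an automaton can be unrolled one character at a time into a formula of size $O(L)$. The gap between the two languages is therefore a question of size. One might hope to do much better than unrolling, since one equation compares $L$ characters and one negated containment excludes a pattern from every position.

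Our main contribution is to determine this size, up to a constant factor, for every regular language. The possible growth rates are exactly

$$1,\quad L^{1/2},\quad L^{2/3},\quad L^{3/4},\quad \ldots,\quad L/\log L .$$

For example, saying that opening and closing brackets alternate takes $\Theta(\sqrt L)$ symbols if the alphabet has one other letter. It takes $\Theta(L/\log L)$ symbols if there are two other letters. In the second case, all the word-level operations together save only a logarithmic factor over unrolling.

## 2 Related Work

Most work on string theories concerns satisfiability. Besides the bounded theories of [6, 8], this includes the decision procedure of Havlena et al. [4] for a negated containment with regular constraints. Our question concerns expressive power, where the closest results are the following.

1. Büchi and Senger [2] and Karhumäki, Mignosi and Plandowski [7] proved that some simple languages cannot be defined by word equations. Day et al. [3] obtained such results in the presence of length constraints, by replacing a substring with another of the same length.
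2. Thompson, Schweikardt and Freydenberger [12] gave a decidable characterization of the regular languages definable in the logic FC. That logic has both quantifiers, ranging over substrings of the input, and no length comparison.

These results ask whether a single formula exists, and those in the first item do not cover negated containment. *We allow negated containment and give matching upper and lower bounds on formula size for every regular language.* We know of no earlier bounds of this kind.

We use several known ideas. Changing a substring that stays away from the cuts of an equation is the method of [7] and of Plandowski and Rytter [10]. A one-way replacement can violate a negated containment, so we exchange two substrings, as in the marker automorphisms of symbolic dynamics [1, 5]. Our upper bound uses Simon's factorization forests [11] in the way that Pin and Weil [9] use them for polynomial closure. Lemma 1 adapts the standard two-letter trick for merging word equations (see [7]).

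## 3 Theory Definition

Fix a finite alphabet $\Sigma$ containing distinct letters $a,b$.

**Formulas.** Terms are built from string constants and variables by concatenation, written as juxtaposition, and by extraction $s[i:j]$, whose indices must be in range. The atoms are:

- $s=t$;
- $s\sqsupseteq t$, meaning that $t$ is a substring of $s$;
- $s\sqsupseteq_i t$, meaning that $t$ occurs in $s$ at position $i$, counted from 1.

A formula is a conjunction of atoms and negated atoms. As in the fragments E+T and E+X of [6], an index is a numeral or an integer variable. We allow an index variable to occur in several atoms.

**Cost.** The *size* of a formula is its number of symbols. A variable or numeral counts as one symbol, and so does each letter of a constant. A formula with a distinguished variable $\mathsf x$ *defines $R$ up to length $L$* if, for every $w$ with $|w|\le L$, it is satisfiable with $\mathsf x=w$ exactly when $w\in R$. Let $\mathrm{cost}_R(L)$ be the least size of such a formula. Throughout, $R$ is a fixed regular language, and hidden constants may depend on $R$ and $\Sigma$.

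**Values.** Let $\eta:\Sigma^*\to M$ be the syntactic morphism of $R$, and put $k=|M|$ and $P=\eta(R)$. We call $\eta(w)$ the *value* of $w$. For $s,t\in M$, write $s\le t$ if $psq\in P$ implies $ptq\in P$ for all $p,q\in M$. This order is compatible with multiplication.

Let $E$ be the set of idempotents in $\eta(\Sigma^+)$. For $e\in E$, an *$e$-word* is a nonempty word of value $e$. Fix a shortest $e$-word $z_e$. Its nonempty prefixes have distinct values, so $|z_e|\le k$. Let $N_e$ be the greatest common divisor of the lengths of $e$-words. Products of $e$-words are $e$-words, so every sufficiently large multiple of $N_e$ is the length of an $e$-word.

1. A word is *$e$-allowed* if it is a substring of an $e$-word, and *$e$-forbidden* otherwise. This depends only on its value. An allowed word $w$ lies in an $e$-word of length at most $|w|+2k$.
2. A word is *$e$-bad* if it has the form $z_ewz_e$, where $N_e$ divides $|w|$ and $e\not\le\eta(z_ewz_e)$.

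Thus putting a bad word in place of an $e$-word can turn an accepted input into a rejected one.

**Rank.** Put $K=5k^2$ and

$$F_d=\{x_0y_1^{m_1}x_1\cdots y_d^{m_d}x_d \;:\; |x_i|,|y_i|\le K,\ m_i\ge0\}.$$

Call $R$ *$d$-detectable* if, for every $e\in E$, every $e$-bad word has an $e$-forbidden substring in $F_d$. This amounts to finitely many inclusions between regular languages, so it is decidable. The *rank* of $R$ is the least such $d$, or $\infty$ if there is none.

## 4 Complexity Results

We first state the classification and summarize its proof.

**Theorem 1.** *Let $R$ be a regular language. If $R$ has finite rank $d$, then $\mathrm{cost}_R(L)=\Theta(L^{d/(d+1)})$. If it has infinite rank, then $\mathrm{cost}_R(L)=\Theta(L/\log L)$. The rank is computable. A single formula defines $R$ for all lengths exactly when the rank is $0$.*

Theorems 2 and 3 give the upper bounds. Their formulas need auxiliary strings of length only $O(L)$, so they fit the bounded setting of [6]. Theorems 4 and 5 give the lower bounds. Their proofs modify a satisfying assignment without changing any length or index. Hence the lower bounds remain true if any condition on lengths and indices may be added free of charge.

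Theorem 6 shows that every rank occurs. Theorem 7 shows that the intermediate rates are due to negated containment.

### 4.1 Upper Bounds

**Lemma 1.** *Each of the following can be expressed in constant size without negation: a fixed positive Boolean combination of equations; the bound $|y|\le T$ for a numeral $T$; divisibility of $|y|$ by a fixed $N$.*

*Proof.* We have $y\in\{s_1,\dots,s_r\}$ exactly when some $i$ satisfies

$$a s_1 a s_2\cdots a s_r a\sqsupseteq_i aya\quad\wedge\quad b s_1 b s_2\cdots b s_r b\sqsupseteq_i byb. \tag{1}$$

Indeed, the two left sides differ exactly at the separators, and the two right sides differ exactly at their ends. So the occurrence must run from one separator to the next.

A clause $\bigvee_j s_j=t_j$ says that $s_1\cdots s_r$ is one of the $r$ words obtained by replacing one $s_j$ with $t_j$. Conjunctive normal form now gives the first claim.

The formula $ya\sqsupseteq_i a\wedge yb\sqsupseteq_i b$ says that $i=|y|+1$. With a new variable $y'$, we can therefore express $|yy'|=T$, and also $|y|=|(y')^N|$. ∎

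Below, each $s\in M$ is represented by a distinct constant $[s]$ of length $k$.

**Theorem 2.** *Every regular language $R$ has $\mathrm{cost}_R(L)=O(L/\log L)$.*

*Proof.* Let $T=\lfloor\frac12\log_{|\Sigma|}L\rfloor$ and $m=\lceil L/T\rceil$. Form the table of all words $[s]\,u\,[s\eta(u)]$ with $s\in M$ and $|u|\le T$. Store the two left sides of (1) for this table in two variables. This takes $O(T\sqrt L)$ symbols, after which each lookup has constant size.

Require $\mathsf x=y_1\cdots y_m$. Require $q_0,\dots,q_m$ to represent elements of $M$, with $q_0=[1]$ and with $q_m$ representing an element of $P$. Finally, require each $q_{i-1}y_iq_i$ to be in the table. This defines $R$ up to length $L$, in size $O(m+T\sqrt L)$. ∎

**Theorem 3.** *If $R$ is $d$-detectable, then $\mathrm{cost}_R(L)=O(L^{d/(d+1)})$. For $d=0$, one formula works for all $L$.*

*Proof.* Simon's theorem [11] gives a constant $h$, depending only on $M$, such that every nonempty word has a factorization tree of height at most $h$. The leaves are letters, and each inner node is the concatenation of its children. An inner node has either two children, or at least three children that all have the same idempotent value.

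Define *templates* and their *types* inductively.

- A letter is a template whose type is its value.
- The concatenation of templates of types $s$ and $t$ has type $st$.
- If $\theta,\theta'$ have type $e\in E$, then $\theta\,\square_e\,\theta'$ has type $e$. Here $\square_e$ is a hole.

Keep the finitely many templates of depth at most $h$, and add the empty template, of type $1$. By Simon's theorem, every word of value $s$ arises from a template of type $s$ by filling each hole $\square_e$ with an $e$-word. Conversely, call $w$ *$e$-safe* if $e\le e\eta(w)e$. By induction, filling each hole $\square_e$ of a template of type $s$ with an $e$-safe word gives a value at least $s$.

Suppose $d\ge1$. Let $T=\lceil L^{1/(d+1)}\rceil$ and $m=\lceil L/T\rceil$. For every $i\le m$ and every hole $\square_e$ of every template, introduce a variable, called an *$e$-variable*. Impose the following constraints.

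1. $\mathsf x=y_1\cdots y_m$, and $|y_i|\le T$ for each $i$.
2. $q_0=[1]$, and $q_m$ represents an element of $P$.
3. For each $i$ there are $s\in M$ and a template, of some type $t$, such that $q_{i-1}=[s]$, $q_i=[st]$, and $y_i$ equals the template filled with its variables for $i$.
4. $N_e$ divides the length of each $e$-variable.
5. $S_e=z_ew_1z_ew_2\cdots z_e$, where $w_1,w_2,\dots$ lists all the $e$-variables.
6. $\neg(S_e\sqsupseteq f)$ for each $e$-forbidden $f\in F_d$ with $|f|\le T+2k$.

By Lemma 1, items 1–5 have size $O(m)$. With $O(T)$ further symbols we store in variables all powers $y^n$ with $|y|\le K$ and $n\le T+2k$, each defined from the previous one. Each of the $O(T^d)$ words in item 6 is then a term of constant size. The total is $O(m+T^d)=O(L^{d/(d+1)})$.

Given an input in $R$ of length at most $L$, cut it into $m$ pieces of length at most $T$. Choose templates for the pieces and fill the holes with $e$-words. Give each unused $e$-variable the word $z_e$. Then $S_e$ is an $e$-word, so all the constraints hold.

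Conversely, take a satisfying assignment, and let $w$ fill a hole $\square_e$ in a template chosen in item 3. The word $z_ewz_e$ lies in $S_e$ and has length at most $T+2k$. By item 6 and detectability, it is not bad. By item 4, $w$ is safe. Thus $\eta(\mathsf x)$ is at least an element of $P$, and $\mathsf x\in R$.

For $d=0$, take $m=1$, omit the stored powers, and drop the length bounds in items 1 and 6. Since $F_0$ is finite, this gives one formula for all $L$. ∎

### 4.2 Exchanging Substrings

Let $\alpha\ne\beta$ be words of the same length $c$. Let $H\ge3$ and put $\kappa=\alpha^H\beta$. A *frame* is a word

$$\langle U\rangle=\alpha^H\beta\,U\,\beta^{H+1},\qquad |U|\le(H-3)c.$$

Its length is at least $2|\kappa|$.

**Lemma 2.** *The word $\kappa$ occurs in a frame only as a prefix. Hence two occurrences of frames with the same $\alpha,\beta,H$ and different starting positions share fewer than $|\kappa|$ letters.*

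*Proof.* Let $\lambda$ be the length of the longest prefix of the frame with period $c$. Then $Hc\le\lambda<|\kappa|$. Suppose that $\kappa$ also occurs after $i>0$ letters.

If $i\le(H-1)c$, the two periodic stretches of length $\lambda$ share at least $c$ letters. Then the prefix of length $i+\lambda$ has period $c$, a contradiction.

Otherwise, the final $\alpha\beta$ of this occurrence is preceded by more than $(2H-2)c\ge|\kappa U|$ letters. It lies in $\beta^{H+1}$ and so has period $c$. This gives $\alpha=\beta$, again a contradiction. ∎

Now take distinct frames $u=\langle\mu U\mu\rangle$ and $v=\langle\mu V\mu\rangle$ of the same length $\ell$. For the rest of this construction and in Lemma 3, an *occurrence* means an occurrence of $u$ or $v$. Its *core* is the displayed $U$ or $V$. By Lemma 2, the core and the two adjacent copies of $\mu$ meet no other occurrence.

We can therefore define $\pi(w)$ by simultaneously turning every $u$ in $w$ into $v$ and every $v$ into $u$. No occurrence appears at a new position. Such an occurrence would miss all the cores by Lemma 2, so it would have been present already. Thus $\pi$ is a length-preserving involution. Moreover, $\pi(w_1w_2)=\pi(w_1)\pi(w_2)$ if no occurrence crosses the boundary between $w_1$ and $w_2$.

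**Lemma 3.** *Given a formula of size $n$, a satisfying assignment and a number $\ell$, there is a list of $O(n)$ words of length at most $2\ell$ with the following property. Suppose that $u,v,\mu$ are as above, with $|u|=\ell$, and that*

*(i) no listed word contains $\mu$, and*

*(ii) no listed word is a substring of exactly one of $u,v$.*

*Then applying $\pi$ to all string variables, and keeping the indices, gives another satisfying assignment. Condition (ii) is needed only if the formula has a literal $\neg(s\sqsupseteq t)$.*

*Proof.* Identify each subterm with the string it denotes. Mark the following boundaries as *cuts*:

- both ends of every subterm, and every boundary inside a constant;
- the junction of every concatenation;
- both ends of the interval of $s$ extracted by $s[i:j]$;
- both ends of the interval of $s$ tested by $s\sqsupseteq_i t$, negated or not, if that interval fits in $s$;
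- both ends of one copy of $t$ in $s$, for each true atom $s\sqsupseteq t$.

There are $O(n)$ cuts. For each one, list the substring extending $\ell$ letters to each side of it, stopping early at the ends of the string.

By (i), no occurrence crosses a cut and no constant contains an occurrence. By induction, each term $s$ now denotes $\pi(s)$. Since $\pi$ is injective and respects the cuts, the atoms $s=t$ and $s\sqsupseteq_i t$ keep their truth values. True containments also remain true.

It remains to exclude the case where $s$ does not contain $t$, but $\pi(t)$ occupies an interval $I$ of $\pi(s)$. If every occurrence whose core meets $I$ lay inside $I$, then $s$ would read $\pi(\pi(t))=t$ on $I$. So there is an occurrence $J\not\subseteq I$ whose core meets $I$.

Suppose $I\subset J$. Then $|t|<\ell$, so $t=\pi(t)$ and $t$ is listed. It is a substring of the word that $\pi(s)$ has on $J$, but not of the word that $s$ has there. This contradicts (ii).

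Otherwise $I$ extends past one end of $J$. Then it contains one of the two copies of $\mu$ adjacent to the core of $J$. This copy lies within the first or last $\ell$ letters of $\pi(t)$. It meets no occurrence contained in $I$, so it is present at the same place in $t$. This contradicts (i). ∎

The next lemma builds an input that admits many exchanges, of which each listed word can prevent only a few. Call $e\in E$ *branching* if there are two distinct $e$-words of the same length.

**Lemma 4.** *Let $e$ be branching, and let $g=ege$ satisfy $e\not\le g$. Suppose that for each large $T$ we have a nonempty finite set $\Lambda_T$ of labels. For each label $\tau$, suppose we have words $\mu_\tau,B_\tau$ of length $O(T)$, and a property of words, "reveals $\tau$", that passes from a word to every word containing it. Assume:*

*(a) For each constant $C$, a word of length at most $CT$ reveals $O(1)$ labels.*

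*(b) The word $\mu_\tau$ is an $e$-word that reveals $\tau$. The word $B_\tau$ has value $g$ and length divisible by $N_e$.*

*(c) For each $\tau$ there are $O(1)$ $e$-allowed words of length $O(T)$ such that every substring of $\mu_\tau B_\tau\mu_\tau$ not revealing $\tau$ lies in one of them.*

*Then there is a constant $C'$ such that $\mathrm{cost}_R(L)=\Omega(|\Lambda_T|)$ whenever $L\ge C'T|\Lambda_T|$. For formulas without literals $\neg(s\sqsupseteq t)$, assumption (c) is unnecessary.*

*Proof.* Build frames from distinct $e$-words $\alpha,\beta$ of equal length. Fix $\tau$, and write $\mu,B$ for $\mu_\tau,B_\tau$. Choose an $e$-word $A$ of length $\Theta(T)$ that contains all the words given by (c). Choose an $e$-word $A'$ of length $|B\mu A|$. Put

$$u_\tau=\langle\mu A''\mu A\mu A'\mu\;A'\;\mu\rangle,\qquad v_\tau=\langle\mu A''\mu A\mu A'\mu\;B\mu A\;\mu\rangle .$$

Here $H=\Theta(T)$ is the same for all labels. The padding $A''$ is an $e$-word, chosen so that all these frames have a common length $\ell=O(T)$. The words $A'$ and $A''$ exist because the required lengths are large multiples of $N_e$. The values of $u_\tau$ and $v_\tau$ are $e$ and $g$.

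A substring of either frame that does not reveal $\tau$ contains no copy of $\mu$. It therefore lies in one of

$$\kappa\mu,\quad \mu\beta^{H+1},\quad \mu A\mu,\quad \mu A'\mu,\quad \mu A''\mu,\quad \mu B\mu .$$

The first five words occur in both frames. In the last case the substring lies in $A$, by (c). Hence every word that is a substring of exactly one of $u_\tau,v_\tau$ reveals $\tau$.

By (a), only $O(1)$ labels can give the same word $u_\tau$. Keep $Q=\Omega(|\Lambda_T|)$ labels with distinct words $u_1,\dots,u_Q$. Choose fixed words $p,q$ with $\eta(p)e\eta(q)\in P$ and $\eta(p)g\eta(q)\notin P$. Then

$$w=p\,u_1\cdots u_Q\,q$$

belongs to $R$ and has length $O(TQ)$.

For large $T$ we have $|p|,|q|<|\kappa|$. The displayed $u_i$ are then the only occurrences in $w$ of frames of length $\ell$. Indeed, by Lemma 2 any other would meet at most two of the displayed pieces, each in fewer than $|\kappa|$ letters, and so would be too short. The exchange for a kept label $\tau$ therefore changes exactly one $u_i$, and gives a word outside $R$.

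Suppose a formula of size $n$ defines $R$ up to length $|w|$. Apply Lemma 3 to a satisfying assignment with $\mathsf x=w$. For each kept label, (i) or (ii) must fail, so some listed word reveals that label. By (a), $Q=O(n)$. Without negated containment it is (i) that must fail, and (c) is not used. ∎

### 4.3 Lower Bound for Finite Rank

We need three elementary facts.

**Lemma 5.** *If a word has period $p$, and its prefix or suffix of length $p+q$ has period $q$, then the word has period $q$.*

*Proof.* Any two positions at distance $q$ can be shifted together, by a multiple of $p$, into that prefix or suffix. ∎

**Lemma 6.** *If some $e$-bad word has no $e$-forbidden substring of length at most $K$, then $e$ is branching.*

*Proof.* Suppose $e$ is not branching. Then any two $e$-words commute, so all are powers of one primitive word $\rho$, with $|\rho|\le k$.

Let $B$ be the bad word. Its substrings of length $|\rho|+1$ are allowed, so $B$ has period $|\rho|$. It begins with $z_e$, and its length is divisible by $N_e$ and hence by $|\rho|$. Thus $B$ is a power of $\rho$.

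For large $j$ there is an $e$-word of length $|z_e^jB|$, which must be $z_e^jB$ itself. So $\eta(B)=\eta(z_e^jB)=e$, contradicting badness. ∎

**Lemma 7.** *Every word can be written as $X_1\cdots X_rt$, with $|t|<k$ and blocks $X_j=x_jy_j^{m_j}t_j$ such that*

$$y_j\ne\epsilon,\qquad |x_jy_j|\le k,\qquad |t_j|\le k,\qquad \eta(x_jy_j)=\eta(x_j).$$

*For $j<r$, the word $y_jt_j$ does not have period $|y_j|$.*

*Proof.* While at least $k$ letters remain, two of the $k+1$ shortest prefixes of the remainder have the same value. Call them $x_j$ and $x_jy_j$. Take $m_j$ maximal, and let $t_j$ be the next $|y_j|$ letters, or all remaining letters if there are fewer. For $j<r$ we have $|t_j|=|y_j|$ and $t_j\ne y_j$. ∎

The pumped block $X_j(n)=x_jy_j^nt_j$ has the same value for every $n\ge0$.

**Theorem 4.** *If $R$ is not $d$-detectable, then $\mathrm{cost}_R(L)=\Omega(L^{(d+1)/(d+2)})$.*

*Proof.* Choose $e$ and an $e$-bad word $B=zwz$, where $z=z_e$, all of whose substrings in $F_d$ are allowed. Put $g=\eta(B)$. By Lemma 6 there are distinct $e$-words $\alpha,\beta$ of a common length $c$. Decompose $w$ by Lemma 7.

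Let $D=d+1$ and $\Lambda_T=\{T,\dots,2T-1\}^D$. Read the subscripts of a label $\tau$ modulo $D$. Put $n_j=m_j+N_e\tau_j$ and

$$\mu_\tau=\beta\alpha^{\tau_1}\beta\cdots\beta\alpha^{\tau_D}\beta,\qquad B_\tau=z\,X_1(n_1)\cdots X_r(n_r)\,t\,z.$$

We check the assumptions of Lemma 4.

*Runs.* A *$p$-run* of a word is an interval with period $p$ that has a letter on each side, either of which would break the period if added. A run of a substring is also a run of the whole word.

In $\mu_\tau$, each $\alpha^{\tau_i}$ extends to a $c$-run by fewer than $c$ letters on each side. In $\mu_\tau B_\tau\mu_\tau$, let $I_j$ be the maximal interval of period $|y_j|$ containing the displayed $y_j^{n_j}$. For large $T$, it extends that power by at most a constant number $\Delta$ of letters on each side:

- On the right, for $j<r$, the period breaks inside $t_j$.
- On the left, for $j>1$, it cannot cover the last $|y_{j-1}|+|y_j|$ letters of $y_{j-1}^{n_{j-1}}$. Otherwise Lemma 5 would give $y_{j-1}t_{j-1}$ the period $|y_{j-1}|$.
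- At the two outer ends, it cannot cover $|y_j|+c$ letters of the nearest power of $\alpha$ in $\mu_\tau$. Otherwise Lemma 5 would give $\alpha\beta$ or $\beta\alpha$ the period $c$.

So $I_j$ is a run, of length $|y_j|N_e\tau_j+O(1)$.

*Assumptions (a) and (b).* Say that a word *reveals $\tau$* if, for each $i\le D$, it has a $p$-run of length $\nu\tau_i+\delta$ for some integers $1\le p,\nu\le\Gamma$ and $0\le\delta\le\Gamma$. Here $\Gamma$ is a constant large enough to cover all the runs just described. Then (b) holds.

Distinct $p$-runs share fewer than $p$ letters. So a word of length $O(T)$ has only $O(1)$ runs of length at least $T$ with $p\le\Gamma$. These leave $O(1)$ choices for each $\tau_i$, which proves (a).

*Assumption (c).* Let $I_0$ and $I_{r+1}$ be the two displayed copies of $\mu_\tau$. Fix a substring $f$ of $\mu_\tau B_\tau\mu_\tau$, at a given position, that does not reveal $\tau$. Take the largest $i\le r$ such that $f$ does not begin before $I_i$. Take the least $j>i$ such that $f$ does not end after $I_j$.

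Each $I_h$ with $i<h<j$ is a run of $f$. Any $D$ consecutive ones would reveal $\tau$, so $j-i-1\le d$. Moreover, $f$ lies in

$$W_{ij}=\lambda\,X_{i+1}(n_{i+1})\cdots X_{j-1}(n_{j-1})\,\rho,$$

where

$$\lambda=\begin{cases}\mu_\tau z&i=0,\\ y_i^{n_i+\Delta}t_i&i>0,\end{cases}\qquad \rho=\begin{cases}tz\mu_\tau&j=r+1,\\ x_jy_j^{n_j+\Delta}&j\le r.\end{cases}$$

There are $O(1)$ such words, each of length $O(T)$. We show that they are allowed.

The word $\rho$ has the same value as $\rho'$, where $\rho'=tz$ or $\rho'=x_j$ respectively. The word $\lambda$ is a suffix of a word with the same value as

$$\lambda'=\begin{cases}z&i=0,\\ X_i&i>0,\ m_i\le k,\\ y_i^kt_i&i>0,\ m_i>k.\end{cases}$$

The last case uses the fact that $\eta(y_i^k)=\eta(y_i^n)$ for infinitely many $n$.

Hence $W_{ij}$ is a suffix of a word with the same value as $\lambda'X_{i+1}\cdots X_{j-1}\rho'$. The latter is a substring of $B$. It belongs to $F_d$, because it has at most $d$ middle blocks, $|\lambda'|\le k^2+2k$ and $|\rho'|\le2k$. It is therefore allowed, and so is $W_{ij}$.

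Lemma 4 gives cost $\Omega(T^D)$ whenever $L\ge C'T^{D+1}$. Take the largest such $T$. ∎

### 4.4 Lower Bound for Infinite Rank

With enough blocks, we can insert binary codes instead of long runs. This gives exponentially many labels.

**Theorem 5.** *If $R$ is not $2k$-detectable, then $\mathrm{cost}_R(L)=\Omega(L/\log L)$.*

*Proof.* Choose $e$, $B=zwz$, $g$, $\alpha$, $\beta$ and the blocks as in Theorem 4, with $d=2k$. Group the blocks as $w=Z_1\cdots Z_sZ_{s+1}$. Each of $Z_1,\dots,Z_s$ consists of $k$ blocks other than $X_r$, and $Z_{s+1}$ consists of at most $k$ blocks followed by $t$.

Fix $1\le j\le s$. Two of the $k+1$ prefixes of $Z_j$ that end at block boundaries have the same value. Write them as $Z_j'$ and $Z_j'Y$. Obtain $Y'$ from $Y$ by replacing its first block $X_h$ with $X_h(n)$, for a large constant $n$. Then $\eta(Z_j'Y')=\eta(Z_j')$ as well.

The words $Y$ and $Y'$ do not commute. Otherwise $Y'$ would have period $|Y|$, and Lemma 5 would give its substring $y_h^nt_h$ the period $|y_h|$. Thus

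$$\alpha_j=(YY')^{N_e},\qquad \beta_j=(Y'Y)^{N_e}$$

are distinct words of the same length, which is divisible by $N_e$. Inserting any product of them after $Z_j'$ preserves the value of $Z_j$. Also put $\alpha_0=\alpha$ and $\beta_0=\beta$.

Let $\Lambda_T=\{0,1\}^T$. For $0\le j\le s$, encode $\tau$ by $0\mapsto\alpha_j$ and $1\mapsto\beta_j$. Let $\gamma_j(\tau)$ be the frame around this encoding, built from $\alpha_j,\beta_j$ with $H=T+3$. A word *reveals $\tau$* if it contains some $\gamma_j(\tau)$. For fixed $j$, Lemma 2 shows that copies of these frames for different labels start more than $T$ positions apart. This proves (a).

Put $\mu_\tau=\gamma_0(\tau)$. For $1\le j\le s$, obtain $\hat Z_j$ from $Z_j$ by inserting $\gamma_j(\tau)$ after $Z_j'$. Let $B_\tau=z\hat Z_1\cdots\hat Z_sZ_{s+1}z$. Then (b) holds.

Finally, put $\hat Z_0=\mu_\tau z$ and $\hat Z_{s+1}=Z_{s+1}z\mu_\tau$, so that

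$$\mu_\tau B_\tau\mu_\tau=\hat Z_0\hat Z_1\cdots\hat Z_{s+1}.$$

Every piece reveals $\tau$, so a substring that does not reveal $\tau$ lies in two adjacent pieces. Their concatenation has the value of the corresponding substring of $B$. That substring consists of at most $2k$ blocks, possibly with $z$ before them and $tz$ after them. It belongs to $F_{2k}$ and is therefore allowed. This proves (c).

Lemma 4 gives cost $\Omega(2^T)$ whenever $L\ge C'T2^T$. Take the largest such $T$. ∎

*Proof of Theorem 1.* For rank $0$, use Theorem 3. For finite rank $d\ge1$, use Theorem 3 together with Theorem 4 for $d-1$. For infinite rank, use Theorems 2 and 5. The cost is unbounded unless the rank is $0$, so only then can a single formula exist. Theorems 3 and 5 also show that a finite rank is at most $2k$. The rank is therefore computed by testing $d=0,\dots,2k$. ∎

**Corollary 1.** *If indices must be numerals, the lower bounds of Theorem 1 still hold, and the upper bounds hold with an extra factor of $O(\log L)$.*

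*Proof.* Only the upper bounds need an argument. A fixed positive Boolean combination of equations can be expressed by one equation with extra variables [7]. To say that $N$ divides a length that is $O(L)$, write the word as a product of $O(\log L)$ words, where the $j$th, for $j\ge0$, is empty or has length $N2^j$. These two devices remove the index variables from Theorem 3. For infinite rank, use the construction of Theorem 2 with $T=1$, so that each lookup is a fixed disjunction. ∎

### 4.5 Every Rank Occurs

The language $\Sigma^*$ has rank $0$. For $d\ge1$, let $R_d\subseteq\{a,b,\#\}^*$ consist of the words that lie in $(b^d\#)^*$ after all letters $a$ are erased. These are tables with $d$ field separators on every line.

**Theorem 6.** *The language $R_d$ has rank $d$. If a second erased letter $a'$ is added to the definition of $R_1$, the rank becomes infinite. The language of words over $\{a,b\}$ with an even number of $b$'s also has infinite rank.*

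*Proof.* Call a word *viable* if it is a substring of a word of $R_d$. All nonviable words have the same value $0$, which is least in the order. So there are no $0$-bad words.

Let $e\ne0$, so that nonviable words are $e$-forbidden. Every nonviable word has a substring that erases to $b^{d+1}$, or to $\#b^j\#$ with $j<d$. A shortest such substring lies in $F_d$. It remains to consider viable words $z_ewz_e$.

If $z_e\in a^+$, then $e=1$. The $e$-words are then exactly the words of $a^+$: any other nonempty word of $R_d$, inserted after the first letter of $b^d\#$, gives a nonviable word. So every bad word contains a forbidden letter.

Otherwise $z_e$ contains $\#$, since all its powers are viable. The value of a viable word containing $\#$ is determined by the numbers of $b$'s before its first $\#$ and after its last $\#$. Hence a viable $z_ewz_e$ has value $e$ and is not bad. Thus $R_d$ is $d$-detectable.

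Now take $e=\eta(b^d\#)$. Here $z_e=b^d\#$ and $N_e=1$, and every viable word is allowed. The word $z_e(ba^m)^db\#z_e$ is bad, and each of its forbidden substrings contains $(ba^m)^db$. For large $m$, no word of $F_{d-1}$ contains this: each of the $d$ stretches $a^m$ would need its own power $y_i^{m_i}$ with $y_i\in a^+$. So the rank is exactly $d$.

For $R_1$ with two erased letters, use the bad word $z_e\,bvb\#\,z_e$ with $v\in\{a,a'\}^*$. All its forbidden substrings contain $v$. For any fixed $d'$, words of $F_{d'}$ have only polynomially many substrings of each length in total. So some $v$ lies in none of them, and the language is not $d'$-detectable.

For parity, take $e=1$. Every word is allowed, and $aba$ is bad. ∎

### 4.6 Formulas without Negated Containment

**Theorem 7.** *If literals $\neg(s\sqsupseteq t)$ are disallowed, the cost of every regular language is either $O(1)$ or $\Theta(L/\log L)$. The second case holds exactly when some branching $e\in E$ has an $e$-bad word.*

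*Proof.* The formula of Theorem 2 uses no negation. If a branching $e$ has a bad word $B$, apply Lemma 4 without (c). Take $B_\tau=B$ and $\mu_\tau=\gamma_0(\tau)$ as in Theorem 5, and let a word reveal $\tau$ if it contains $\mu_\tau$. This gives the lower bound.

Otherwise, use the formula of Theorem 3 for $d=0$ without items 5 and 6. For branching $e$ there are no bad words, so item 4 ensures safety. For nonbranching $e$, require $wz_e=z_ew$ of each $e$-variable $w$. Every $e$-word satisfies this equation. Conversely, the equation makes $z_ewz_e$ a substring of a power of $z_e$, so by Lemma 6 it is not bad. ∎

## 5 Conclusion and Future Work

The omission of union and star from the theory in [6] has a price that can be computed for each regular constraint. A constraint of rank $0$ can be rewritten once for all buffer sizes. Every other regular constraint needs $\Omega(\sqrt L)$ symbols, and one as simple as an even number of quotation marks needs $\Omega(L/\log L)$. Stronger reasoning about lengths does not reduce these bounds. They concern formula size, and do not bound the running time of a solver.

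Two questions remain open here.

1. *Computing the rank.* Our procedure builds the syntactic monoid. We have not determined the complexity of finding the rank from an automaton.
2. *Constant indices.* Corollary 1 determines the exponent when indices are numerals, but leaves a logarithmic gap.
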